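# Denoising Auto-Encoders and the Curse of Dimensionality: A Threshold at the Relaxation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to train a Denoising Auto-Encoder (DAE) in dimension $d$ when we know only that the population satisfies a Poincaré inequality with constant $K$. We show that the answer changes abruptly as the noise variance $\sigma^2$ passes $K$. For $\sigma^2\ge CK\log d$, the optimal DAE is close to a polynomial of degree $O(\log d)$. Least squares followed by annealed sampling then learns the smoothed population in total variation in quasi-polynomial time, with no convexity, smoothness or parametric assumption. For $\sigma^2\le cK$, every method needs $\exp(cd/\log d)$ samples. We also determine the exponent of the sample complexity, up to a constant factor, for $K\log^2 d\le\sigma^2\le Kd^{1/13}$.

## 1 Introduction

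A score-based generative model [SE19] fits a denoiser to noisy copies of the data and then uses it to drive a Langevin-type sampler. Block, Mroueh and Rakhlin [BMR20] gave a finite-sample analysis of this procedure. Their bound is exponential in the dimension for two reasons: the diffusion may mix slowly, and their estimation rate for a general Lipschitz score is $n^{-2/d}$. Annealing is now known to remove the first obstacle [CCL+23, LLT23]. For the second, [BMR20] expected that some further assumption is indispensable. They also argued that more noise should make the score easier to estimate, although in their bounds the gain is only a power of $\sigma$.

We take as the further assumption the one that makes Langevin sampling efficient in the first place. We observe $n$ i.i.d. samples from a law $p$ on $\mathbb R^d$ with Poincaré constant at most $K$. When $p$ has a smooth positive density, this says that the diffusion
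$$dW(t)=\nabla\log p(W(t))\,dt+\sqrt2\,dB_t$$
has relaxation time at most $K$. We wish to learn the law $p_{\sigma^2}$ of the noisy data, together with its score. The difficulty is governed by the ratio $\kappa=\sigma^2/K$. Our contributions are the following.

- We show that the posterior mean of every function of the clean data is approximated by a polynomial of degree less than $k$ in the noisy data, with relative squared error $(2k/\kappa)^k$. The bound does not depend on $d$.
- We deduce that for $\kappa\ge C\log d$, polynomial DAEs learn $p_{\sigma^2}$ in total variation with $d^{O(\log d)}$ samples and operations. The cost is polynomial when $\kappa$ is any fixed positive power of $d$. The smoothed empirical measure, by comparison, is inaccurate in relative entropy until $n=\exp(\Omega(d/\kappa))$.
- We prove that for $\kappa\le c$, learning $p_{\sigma^2}$ or its score takes $\exp(cd/\log d)$ samples. A dimension-free spectral gap and a constant amount of noise therefore do not remove the curse of dimensionality.

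General nonparametric guarantees for smoothed laws and scores are exponential in $d$ [GGNP20, WWY24]; see [arX26b] for a separation between the two tasks. For parametric families, [KHR23] relates the Poincaré constant to the efficiency of score matching. The closest algorithmic results are [GKL24, CKS24], which approximate the scores of Gaussian mixtures by piecewise polynomials. In particular, [GKL24] runs in quasi-polynomial time when $p$ is supported on a few balls of radius $O(\sigma)$, whereas the laws considered here spread over a radius $\sqrt{Kd}$. Polynomial approximation in high dimension has been studied under log-concavity [BK25, arX26a] and for structured laws on the cube [CGMV26]. We know of no earlier result on either side of the threshold under a Poincaré inequality alone.

## 2 Notation and Preliminaries

The letters $c,C$ denote positive universal constants, $\xi$ is a standard Gaussian vector independent of everything else, and $\gamma_{\sigma^2}$ is the density of $\sigma\xi$. The norm of a vector or tensor is the Euclidean norm of its entries.

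**Definition 1.** Let $X\sim p$ and $Y=X+\sigma\xi$, so that $Y$ has density $p_{\sigma^2}=p*\gamma_{\sigma^2}$. The DAE loss of $r:\mathbb R^d\to\mathbb R^d$ is $\mathbb E\|r(Y)-X\|^2$. It is minimized by
$$r^*(y)=\mathbb E[X\mid Y=y]=y+\sigma^2\nabla\log p_{\sigma^2}(y).$$
The excess loss is $\operatorname{err}_\sigma(r)=\mathbb E\|r(Y)-r^*(Y)\|^2$. It equals $\sigma^4$ times the squared $L^2$ error of the score estimate $(r(y)-y)/\sigma^2$.

We make a single assumption on the population.

**Assumption 1.** For all smooth compactly supported $f$, we have $\operatorname{Var}_p(f)\le K\,\mathbb E_p\|\nabla f\|^2$.

We write $\mathcal P_d(K)$ for the class of such laws, which need not have densities, and we put $\kappa=\sigma^2/K$ throughout. The standard consequences of Assumption 1 are collected in Lemma 20.

**Definition 2.** Let $n^*(d,\kappa)$ be the least $n$ for which some estimator $\widehat p$, given $n$ i.i.d. clean samples from any $p\in\mathcal P_d(K)$, satisfies $\mathrm{TV}(\widehat p,p_{\sigma^2})\le 1/25$ with probability at least $2/3$.

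Our main result is the following.

**Theorem 3.** *For all sufficiently large $d$:*

1. *If $\kappa\le c$, then $n^*(d,\kappa)\ge\exp(cd/\log d)$.*
2. *If $\kappa\ge C\log d$, then $n^*(d,\kappa)\le d^{C\log d}$.*
3. *If $\log^2d\le\kappa\le d^{1/13}$, then $d^{\,c\log d/\log\kappa}\le n^*(d,\kappa)\le d^{\,C\log d/\log\kappa}$.*

*The upper bounds are attained by an algorithm whose number of arithmetic operations is polynomial in the sample size.*

Part 1 is contained in Theorem 13. The other parts follow from Theorem 10 and Proposition 12.

**Remark 4.** The upper bounds are not a consequence of smoothing alone. If $p_n$ is the empirical measure, the entropy of $p_n*\gamma_{\sigma^2}$ exceeds that of $\gamma_{\sigma^2}$ by at most $\log n$. Hence, even for $p=N(0,KI)$,
$$\mathbb E\,KL(p_n*\gamma_{\sigma^2},p_{\sigma^2})\ge\tfrac d2\log(1+1/\kappa)-\log n.$$
It also suffices to impose Assumption 1 on a smoothed law $p_{\tau^2}$, as in [BMR20]. Adding noise to the samples then lets us learn $p_{\tau^2+\sigma^2}$.

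## 3 Estimating the Score above the Threshold

For Gaussian $p$, Mehler's formula says that conditioning on $Y$ damps the Hermite component of degree $k$ by $(1+\kappa)^{-k/2}$. Our first result is a version of this fact for every law with a spectral gap.

**Theorem 5.** *Let $p\in\mathcal P_d(K)$, $\varphi\in L^2(p)$ and $k\ge1$. There is a polynomial $P$ of degree less than $k$ such that*
$$\mathbb E\Big[\big(\mathbb E[\varphi(X)\mid Y]-P(Y)\big)^2\Big]\le\Big(\frac{2k}{\kappa}\Big)^k\operatorname{Var}_p(\varphi).$$
*In particular, some polynomial map $r$ of degree less than $k$ has $\operatorname{err}_\sigma(r)\le Kd\,(2k/\kappa)^k$.*

The usual route to such a bound is to control the derivatives of the denoiser. These are cumulants of the posterior, and the posterior need not inherit the Poincaré constant of $p$. We prove the dual statement instead, which uses the inequality only for $p$ itself.

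**Lemma 6.** *Let $p\in\mathcal P_d(K)$ and $2k\le\kappa$. If $f\in L^2(p_{\sigma^2})$ is orthogonal to all polynomials of degree less than $k$, then*
$$\mathbb E\big[\mathbb E[f(Y)\mid X]^2\big]\le(2k/\kappa)^k\,\mathbb E[f(Y)^2].$$

*Proof.* For any $f\in L^2(p_{\sigma^2})$, we have $\mathbb E[f(x+\sigma\xi)^2]<\infty$ for $p$-almost every $x$. One such $x$ suffices to make $g=f*\gamma_{\sigma^2}$ finite and smooth everywhere. At each such $x$, the expectation of $f(x+\sigma\xi)$ against the $j$-th Hermite tensor of $\xi$ is $\sigma^j\nabla^jg(x)$. Integrating Parseval's identity over $x$ gives
$$\mathbb E[f(Y)^2]=\sum_{j\ge0}e_j(f),\qquad e_j(f)=\frac{\sigma^{2j}}{j!}\,\mathbb E\|\nabla^jg(X)\|^2.\tag{1}$$

Fix $0\le l<k$. There is a polynomial $R$ of degree at most $l$ with
$$\mathbb E\big[\nabla^j(g-R)(X)\big]=0\qquad\text{for }j=0,\dots,l.$$
Indeed, the equation for $j=l$ determines the homogeneous part of degree $l$, the equation for $j=l-1$ then determines the next part, and so on. All derivatives of $g-R$ lie in $L^2(p)$, by (1) and because $p$ has moments of every order. We may thus apply Assumption 1 to each entry of $\nabla^j(g-R)$ and iterate, which gives
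$$\mathbb E\|\nabla^j(g-R)(X)\|^2\le K^{l+1-j}\,\mathbb E\|\nabla^{l+1}g(X)\|^2\qquad(0\le j\le l).\tag{2}$$

Convolution with $\gamma_{\sigma^2}$ is a bijection on polynomials of degree at most $l$, so $R=P*\gamma_{\sigma^2}$ for such a polynomial $P$. By orthogonality, $\mathbb E[f(Y)^2]\le\mathbb E[(f-P)(Y)^2]$. We expand both sides by (1). The terms with $j>l$ are equal and cancel, so (2) gives
$$e_l(f)\le\sum_{j\le l}e_j(f)\le\sum_{j\le l}e_j(f-P)\le e_{l+1}(f)\sum_{j\le l}\frac{(l+1)!}{j!\,\kappa^{l+1-j}}.$$
The last sum is at most $\sum_{i\ge1}(k/\kappa)^i\le2k/\kappa$. Chaining these bounds over $l=0,\dots,k-1$ yields
$$e_0(f)\le(2k/\kappa)^ke_k(f)\le(2k/\kappa)^k\,\mathbb E[f(Y)^2].\qquad\blacksquare$$

Iterating the Poincaré inequality as in (2) is familiar from [KS17, LL22]. The step that we add is the cancellation in (1), which turns (2) into a statement about orthogonality under $p_{\sigma^2}$.

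*Proof of Theorem 5.* If $2k>\kappa$, a constant polynomial suffices. Otherwise, let $P$ be the orthogonal projection of $\mathbb E[\varphi(X)\mid Y]$ onto polynomials of degree less than $k$, and let $f$ be the residual. Since $f$ has mean zero,
$$\mathbb E[f(Y)^2]=\mathbb E\big[f(Y)(\varphi(X)-\mathbb E_p\varphi)\big]\le\sqrt{e_0(f)\operatorname{Var}_p(\varphi)}.$$
Lemma 6 gives the first claim. For the second, apply it to each coordinate of $X$, whose variance is at most $K$. ∎

**Remark 7.** Choosing $k$ near $\kappa/4$ gives relative error $Ce^{-c\kappa}$. Up to this error, the low-degree estimators of [SW22] are therefore Bayes optimal for every prior in $\mathcal P_d(K)$.

For general $\varphi$, no choice of degree does essentially better, even when $d=1$. Let $p$ be the standard exponential law, for which $K=4$, and let $\varphi_a=e^{a/2}\mathbf 1_{[a,\infty)}$. We have $\mathbb P(Y\ge a)\le e^{-a+\sigma^2/2}$. Testing against $\mathbf 1_{\{Y\ge a\}}$ thus shows that $\mathbb E[\varphi_a(X)\mid Y]$ has squared norm at least $e^{-2\kappa}/4$. Its inner product with any fixed polynomial tends to zero as $a\to\infty$.

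We now pass from the population loss to the empirical one. The proof is a second-moment analysis of least squares and appears in Appendix A.

**Proposition 8.** *Let $p\in\mathcal P_d(K)$, $\kappa\ge1$, $\delta\in(0,1)$ and $n\delta\ge(d+k)^{Ck}$. Let $\widehat r$ minimize $\sum_{i=1}^n\|r(X_i+\sigma\xi_i)-X_i\|^2$ over polynomial maps of degree less than $k$. With probability at least $1-\delta$,*
$$\operatorname{err}_\sigma(\widehat r)\le Kd\left[\Big(\frac{2k}\kappa\Big)^k+\frac{(d+k)^{Ck}}{n\delta}\right].$$

## 4 Annealing and Sampling

Polynomial DAEs need be neither Lipschitz nor dissipative, so we use an annealed sampler whose analysis requires neither property. Fix $N$ and let $\sigma_i^2=N\sigma^2/i$ for $1\le i\le N$. Let $\widehat r_i$ be a DAE for the level $\sigma_i$, with excess loss $\varepsilon_i^2$. Let $\widehat r_0$ be a constant vector, and put $\varepsilon_0^2=\|\widehat r_0-\mathbb EX\|^2$. Starting from $W_0=0$, we take one step at each level:
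$$W_{i+1}=W_i+\frac{\widehat r_i(W_i)-W_i}{i+1}+\frac{\sigma\sqrt N}{i+1}\,\xi_i,\qquad0\le i<N.\tag{3}$$
Let $\widehat p$ be the law of $W_N$. This is a standard discretization of the reverse diffusion. The following bound uses the argument of [RP25], which we include for completeness.

**Lemma 9.** *For $p\in\mathcal P_d(K)$, we have $KL(p_{\sigma^2},\widehat p)\le\frac1{2N\sigma^2}\big(Kd+\sum_{i<N}\varepsilon_i^2\big)$.*

*Proof.* The iterate $W_i$ is the average of $\widehat V_0,\dots,\widehat V_{i-1}$, where $\widehat V_i=\widehat r_i(W_i)+\sigma\sqrt N\xi_i$. We compare with $V_i=X+\sigma\sqrt N\xi_i$. The average $\bar V_i$ of $V_0,\dots,V_{i-1}$ is a sufficient statistic for $X$, and it equals $X$ plus Gaussian noise of variance $\sigma_i^2$. By data processing, the divergence we want is at most
$$KL(\mathrm{Law}(V),\mathrm{Law}(\widehat V))=\sum_{i<N}\frac{\mathbb E\|X-\widehat r_i(\bar V_i)\|^2}{2N\sigma^2}-I(X;V).$$
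The identity follows by inserting the conditional density of $V$ given $X$ into the likelihood ratio.

Let $M(s)$ be the minimal DAE loss at noise variance $1/s$, and let $s_i=i/(N\sigma^2)$. The $i$-th numerator is $M(s_i)+\varepsilon_i^2$. The I-MMSE formula [GSV05] states that $I(X;V)=\frac12\int_0^{1/\sigma^2}M(s)\,ds$. Since $M$ is non-increasing, this is at least $\sum_{i<N}M(s_{i+1})/(2N\sigma^2)$. The sum telescopes, and $M(0)\le Kd$. ∎

**Theorem 10.** *Let $\varepsilon,\delta\in(0,1/2)$ and $L=\lceil\log_2(d/\varepsilon)\rceil$. Suppose that $p\in\mathcal P_d(K)$ and $\kappa\ge4L$. Set*
$$k=\Big\lceil\frac L{\log_2(\kappa/(2L))}\Big\rceil,\qquad N=\lceil d/\varepsilon\rceil,\qquad n\ge\frac{(d+k)^{Ck}}{\varepsilon^2\delta}.$$
*Let $\widehat r_0$ be the sample mean, and let $\widehat r_i$ be the estimator of Proposition 8 at level $\sigma_i$. With probability at least $1-\delta$, the output of (3) satisfies $KL(p_{\sigma^2},\widehat p)\le\varepsilon$. Training and sampling take $\operatorname{poly}(n)$ arithmetic operations.*

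*Proof.* Since $k\le L$, we have $(2k/\kappa)^k\le(2L/\kappa)^k\le\varepsilon/d$. Every level has $\sigma_i\ge\sigma$. Apply Proposition 8 at the levels $1\le i<N$, and Chebyshev's inequality to the sample mean, each with failure probability $\delta/N$. With probability at least $1-\delta$, we obtain $\varepsilon_i^2\le2K\varepsilon$ for all $i<N$. Lemma 9 then bounds the divergence by $3\varepsilon/(2\kappa)\le\varepsilon$. Training consists of fewer than $N$ linear regressions, each with at most $(d+1)^k$ features. ∎

Taking $\varepsilon=1/400$ and $\delta=1/3$, Pinsker's inequality gives the upper bounds in Theorem 3. For part 3, note that $k=O(\log d/\log\kappa)$ in the stated range.

The argument also shows that $O(\log d)$ moments determine the smoothed law.

**Corollary 11.** *If $p,q\in\mathcal P_d(K)$ have the same moments up to order $2k$, then*
$$\mathrm{TV}(p_{\sigma^2},q_{\sigma^2})^2\le\frac d\kappa\Big(\frac{2k}\kappa\Big)^k.$$

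*Proof.* At each level, the best DAE of degree less than $k$ solves normal equations that involve only these moments. Running (3) with these DAEs and the true mean therefore gives the same $\widehat p$ for $p$ and for $q$. Apply Theorem 5, Lemma 9 and Pinsker's inequality to both laws, and let $N\to\infty$. ∎

A packing argument in one Hermite space, in the spirit of [BK25], shows that the exponent in Theorem 10 has the right order. It is given in Appendix D.

**Proposition 12.** *For large $d$ and $2\le\kappa\le d^{1/13}$, we have $n^*(d,\kappa)\ge d^{\,c\log d/\log\kappa}$.*

## 5 Below the Threshold: Fast Mixing without Learning

We now show that the restriction on $\kappa$ reflects the problem itself and not our choice of estimator.

**Theorem 13.** *Let $d\ge2$, $0<\sigma^2\le cK$ and $16\le n\le\exp(cd/\log d)$. For all estimators $\widehat p$ and $\widehat s$ based on $n$ i.i.d. samples from $p$,*
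$$\sup_{p\in\mathcal P_d(K)}\mathbb P\Big(\mathrm{TV}(\widehat p,p_{\sigma^2})>\frac1{25}\Big)\ge\frac12$$
*and*
$$\sup_{p\in\mathcal P_d(K)}\mathbb E\,\big\|\widehat s-\nabla\log p_{\sigma^2}\big\|^2_{L^2(p_{\sigma^2})}\ge\frac{c\,d}{K\log n\,\log\log n}.$$

We construct a law whose samples carry a label with exponentially many values. The label must survive noise in every coordinate. Yet every function of it must relax in constant time, which rules out well-separated clusters.

To meet both demands, we store $m$ bits in redundant registers, each of which flips at a rate of order $1/m$. We then mask the registers so that only parities involving a constant fraction of them remain observable. Such parities flip at a constant rate.

The use of a quotient by a code to remove low frequencies comes from [KN06]. The layered mask follows the thickening construction for quantum codes [Has17].

### 5.1 The Hard Instances

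Let $m$ be a large multiple of $6$ and let $h=\lceil\log_2m\rceil$. Lemma 22 provides a matrix $A\in\mathbb F_2^{m\times m/2}$, with three ones in each row and six in each column, such that
$$A^{\top}\theta=0,\ \theta\ne0\quad\Longrightarrow\quad\theta\text{ has at least }\alpha m\text{ ones}.\tag{4}$$
Here $\alpha\in(0,1)$ is universal. We call the integers $-h,\dots,h$ *layers*, and the half-integers $u$ between them *links*.

A binary string indexed by the layers has a *wall* at $u$ if its entries at $u\pm\frac12$ differ. Let $\mathcal R$ be the set of strings with at most one wall. We give each such string probability $2^{-i}/Z$, where $i\in\{0,\dots,h\}$ is its Hamming distance to the nearest constant string. The normalizing constant is $Z=2+4(1-2^{-h})\in[4,6]$. A wall then occurs at $u$ with probability at most
$$q_u=2^{|u|-h-1/2}\le\tfrac12.\tag{5}$$

**Definition 14.** Draw $m$ independent *registers* from this law on $\mathcal R$, and let $\lambda_i\in\mathbb F_2^m$ collect their entries in layer $i$. Independently, draw a uniform *mask* $z_i\in\mathbb F_2^{m/2}$ for each layer. The *word* $w$ consists of the $d_0=m(3h+1)$ bits
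$$x_i=\lambda_i+Az_i,\qquad y_u=z_{u-1/2}+z_{u+1/2}.$$
Let $\mu$ be its law, viewed on $\{\pm1\}^{d_0}$. The *label* is the class $v=[x_0]=[\lambda_0]$ in the quotient $Q=\mathbb F_2^m/\operatorname{Im}A$.

Since $\lambda_0$ is uniform, the label is uniform on $Q$, and $|Q|\ge2^{m/2}$. We need two properties of this construction.

**Proposition 15.** *For every $\tau>0$, the law $\mu*\gamma_{\tau^2}$ has Poincaré constant at most $K_1(\tau)=\tau^2+9600\,e^{4/\tau^2}/\alpha$.*

**Proposition 16.** *There are a universal $\beta>0$ and, for each $m$, a decoder with the following property. If the bits of $w$ are flipped independently, each with probability at most $\beta$, then the decoder returns $v$ with probability at least $99/100$.*

Proposition 15 is proved in Appendix B by diagonalizing a product chain on the registers and masks. By (4), its slow eigenfunctions are orthogonal to every function of $w$.

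Proposition 16 is proved in Appendix C. An error that changes the label must extend from layer $0$ in both directions, until it meets a wall or the last layer. Long errors are unlikely. By (5), walls near layer $0$ are rare enough to pay for a union bound over the $m$ registers.

### 5.2 From the Label to the Lower Bound

*Proof of Theorem 13.* Fix a universal $\tau$ such that a centred Gaussian of variance $2\tau^2$ exceeds $1$ with probability at most $\beta$. By scaling, we may assume that $K=3K_1(\tau)$ and $\sigma\le\tau$. Choose an admissible $m\le C\log n$ with $2^{m/2}\ge64n$. If $c$ is small, then
$$d_0\le C\log n\,\log\log n\le d.$$

*The family.* Split $Q$ into pairs, and consider the sets $S$ that contain one element of each pair. By Lemma 21, we can select at least $e^{|Q|/16}$ such sets with $|S\setminus S'|\ge|Q|/8$ for any two of them.

Let $\mu_S$ have density $3/2$ with respect to $\mu$ on $\{v\in S\}$, and density $1/2$ elsewhere. Put $p^S=\mu_S*\gamma_{\tau^2}$ and $p^0=\mu*\gamma_{\tau^2}$. The ratio $p^S/p^0$ lies in $[1/2,3/2]$. Hence $p^S\in\mathcal P_{d_0}(K)$, by Proposition 15 and Lemma 20.

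The same ratio bound gives $KL(p^S,p^{S'})\le\log3$. Since $n\le|Q|/64$, Fano's inequality shows that a uniformly chosen $S$ can be identified from $n$ samples with probability at most $1/2$.

*Total variation.* Apply the decoder to the signs of a sample from $p^S_{\sigma^2}$. It errs with probability at most $3/200$. Considering the event that its output lies in $S\setminus S'$, we obtain
$$\mathrm{TV}(p^S_{\sigma^2},p^{S'}_{\sigma^2})\ge\frac18-\frac3{100}>\frac2{25}.\tag{6}$$
An estimate with error at most $1/25$ would therefore identify $S$. Padding with $d-d_0$ independent standard Gaussian coordinates proves the first claim.

*Scores.* Write $q=p^S_{\sigma^2}$ and $q'=p^{S'}_{\sigma^2}$. The Poincaré inequality for $q$, applied to $\sqrt{q'/q}$, gives
$$\mathrm{TV}(q,q')^2\le1-\Big(\int\sqrt{qq'}\Big)^2\le\frac{K+\sigma^2}4\,\mathbb E_{q'}\|\nabla\log q'-\nabla\log q\|^2.$$
All of these densities are within a factor of $2$ of $p^0_{\sigma^2}$. By (6), their scores are thus separated in $L^2(p^0_{\sigma^2})$ by a universal constant. Rounding an estimate to the nearest of these scores fails with probability at least $1/2$. Every randomized score estimator therefore has risk at least $c$, on average over $S$.

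Finally, take $\lfloor d/d_0\rfloor$ independent blocks with independently chosen sets $S$, and pad as before. The product lies in $\mathcal P_d(K)$, and its score is the concatenation of the scores of the blocks. Fix one block, and condition on the sets, samples and test coordinates of all the others. What remains is a randomized estimator for the fixed block. Each block thus contributes at least $c$ to the average risk, which proves the second claim. ∎

**Remark 17.** The laws $p^S$ are Gaussian mixtures with centres on the cube. They have positive smooth densities and $O(d)$-Lipschitz scores. They are also dissipative in the sense of [BMR20], with $\langle-\nabla\log p^S(x),x\rangle\ge(\|x\|^2-d)/(2\tau^2)$.

## 6 Conclusion and Further Directions

Under a Poincaré inequality, noise changes the nature of score estimation. At the high levels of an annealing schedule, the optimal DAE is nearly a polynomial of low degree and can be found by regression. Once the variance falls below a constant fraction of the relaxation time, it can encode a table of nearly exponential size.

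Our results leave three questions open. First, they do not cover the window $c<\kappa<C\log d$. Remark 7 shows that the logarithm cannot be removed by sharpening Theorem 5 in its general form, but other estimators might remove it. Second, our upper bounds concern $p_{\sigma^2}$ and not $p$. By Theorem 13, carrying them to small noise requires an assumption stronger than a spectral gap, and it would be useful to know the weakest one that suffices. Third, Theorem 5 applies to $\varphi(x)=\mathbb P(\text{class}\mid X=x)$, however complicated the classification rule. This suggests a route to similar guarantees for the conditional models proposed in [BMR20].

## A Least Squares and Proving Proposition 8

The estimator is equivariant under translations and dilations. We may therefore assume that $\mathbb EX=0$, $\sigma=1$ and $K\le1$. Let $\psi=(\psi_1,\dots,\psi_D)$ be an orthonormal basis, in $L^2(p_1)$, of the polynomials of degree less than $k$. Here $D\le(d+1)^k$. We first show that
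$$\Lambda:=\mathbb E\|\psi(Y)\|^4\le(d+k)^{Ck}.\tag{7}$$

Let $P$ be such a polynomial with $\mathbb E[P(Y)^2]=1$. The ball of radius $2\sqrt d$ has $p$-mass at least $3/4$, so it contains a point $x$ with $\mathbb E[P(x+\xi)^2]\le2$. The coefficients of $P(x+\cdot)$ in the orthonormal Hermite basis thus have squared sum at most $2$.

The formula $\mathrm{He}_j(t)=\mathbb E[(t+\mathrm i\xi_1)^j]$ gives $|\mathrm{He}_j(t)|\le(|t|+\sqrt j)^j$. Each Hermite basis element of degree less than $k$ is therefore at most $(\|y\|+\sqrt k)^k$ in absolute value at $y$. By Cauchy–Schwarz, and taking the supremum over $P$,
$$\|\psi(y)\|^2=\sup_PP(y)^2\le2D\big(\|y\|+2\sqrt d+\sqrt k\big)^{2k}.$$
The moment bound in Lemma 20, applied to $Y$, now gives (7).

Let $\widehat\Sigma=\frac1n\sum_i\psi(Y_i)\psi(Y_i)^\top$. Since $\mathbb E\|\widehat\Sigma-I\|^2\le\Lambda/n$, we have $\widehat\Sigma\succeq I/2$ except with probability $4\Lambda/n\le\delta/2$.

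Let $\bar r$ minimize the population loss over the polynomial class, and let $U=X-\bar r(Y)$. Then $\mathbb E[\psi(Y)U^\top]=0$. Also $\mathbb E\|\bar r(Y)\|^2\le Kd$, so $\|\bar r(y)\|^2\le Kd\,\|\psi(y)\|^2$. Together with Lemma 20 and $\Lambda\ge1$, this gives $\mathbb E\|U\|^4\le C(Kd)^2\Lambda$.

On the event $\widehat\Sigma\succeq I/2$, the normal equations imply
$$\|\widehat r-\bar r\|^2_{L^2(p_1)}\le4\Big\|\frac1n\sum_i\psi(Y_i)U_i^\top\Big\|^2.$$
The right side has expectation at most $\frac4n\mathbb E[\|\psi(Y)\|^2\|U\|^2]\le CKd\Lambda/n$. By Markov's inequality, it is at most $CKd\Lambda/(n\delta)$ except with probability $\delta/2$.

Finally, $\bar r$ is the projection of $r^*$, so
$$\operatorname{err}_1(\widehat r)=\operatorname{err}_1(\bar r)+\|\widehat r-\bar r\|^2_{L^2(p_1)}.$$
Theorem 5 bounds the first term. ∎

## B The Poincaré Constant of the Hard Instances

For a finite graph with probability weights $\pi$, define
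$$\mathcal E(f)=\sum_{\text{edges }\{\omega,\omega'\}}\min(\pi(\omega),\pi(\omega'))\,(f(\omega)-f(\omega'))^2.$$
The strings in $\mathcal R$ form the cycle
$$00\cdots0,\quad10\cdots0,\quad\dots,\quad11\cdots1,\quad01\cdots1,\quad\dots,\quad0\cdots01,$$
in which neighbours differ in one entry. Complementing a string is an automorphism of this weighted cycle. We call a function on $\mathcal R$ *even* if complementation preserves it, and *odd* if complementation changes its sign.

**Lemma 18.** *An even function on $\mathcal R$ satisfies $\operatorname{Var}(f)\le12\,\mathcal E(f)$. An odd function satisfies $\mathbb E[f^2]\le60m\,\mathcal E(f)$.*

*Proof.* The cycle consists of four arms of length $h$, each starting at a constant string, and two middle edges. Let $f_0,\dots,f_h$ be the values of $f$ along one arm. Then
$$2^{-i/2}|f_i-f_0|\le\sum_{j=1}^i2^{-(i-j)/2}\cdot2^{-j/2}|f_j-f_{j-1}|.$$
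Let $\bar f$ denote the value of $f$ at the nearest constant string. Young's convolution inequality and $(1-2^{-1/2})^{-2}\le12$ give $\mathbb E[(f-\bar f)^2]\le12\,\mathcal E(f)$. If $f$ is even, then $\bar f$ is constant, which proves the first claim.

If $f$ is odd, then $\bar f^2=\frac14(f(\mathbf 0)-f(\mathbf 1))^2$. Along a path from $\mathbf 0$ to $\mathbf 1$, the reciprocals of the edge weights sum to at most $5Z2^h\le60m$. By Cauchy–Schwarz, $\bar f^2\le15m\,\mathcal E(f)$. Hence $\mathbb E[f^2]\le(24+30m)\,\mathcal E(f)$. ∎

Let $\Omega$ be the product space of all registers and mask bits, with its product law. Two states are adjacent if one register moves by one step on its cycle, or if one mask bit flips. The form $\mathcal E$ on $\Omega$ is the sum of the forms of the factors, each averaged over the remaining factors. Its spectral gap is small, but its slow modes cannot be seen in the word.

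**Lemma 19.** *Every function $F$ on $\Omega$ that depends only on $w$ satisfies $\operatorname{Var}(F)\le(60/\alpha)\,\mathcal E(F)$.*

*Proof.* For each register, choose an orthonormal eigenbasis that consists of even and odd functions and includes the constant. For the masks, use the characters $\chi(z)$, to whose eigenvalue each participating bit contributes $2$. The products of these functions form an eigenbasis on $\Omega$, and eigenvalues add. For a given product, let $\theta\in\mathbb F_2^m$ indicate which register factors are odd.

For $\zeta\in\mathbb F_2^{m/2}$, consider the map that sends $(\lambda_i,z_i)$ to $(\lambda_i+A\zeta,\,z_i+\zeta)$ in every layer. It complements some of the registers, preserves the law, and leaves $w$ unchanged. It multiplies a basis element by
$$(-1)^{\langle\theta,A\zeta\rangle}\chi(\zeta,\dots,\zeta).$$
A basis element can occur in the expansion of $F$ only if this sign is $+1$ for every $\zeta$. Consider such an element, other than the constant.

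- If $\chi$ is nontrivial, its eigenvalue is at least $2$.
- If $\chi$ is trivial and $\theta=0$, it has a nonconstant even factor. By Lemma 18, its eigenvalue is at least $1/12$.
- If $\chi$ is trivial and $\theta\ne0$, then $A^\top\theta=0$. By (4), it has at least $\alpha m$ odd factors. By Lemma 18, its eigenvalue is at least $\alpha/60$. ∎

*Proof of Proposition 15.* Let $f$ be smooth and compactly supported, and let $g=f*\gamma_{\tau^2}$. Conditioning on $w$ and using the Gaussian Poincaré inequality and Lemma 19, we find
$$\operatorname{Var}(f(w+\tau\xi))\le\tau^2\,\mathbb E\|\nabla f(w+\tau\xi)\|^2+\frac{60}\alpha\,\mathcal E(g(w)).\tag{8}$$

Adjacent states have words $w,w'$ that differ on a set $J$ of at most $8$ coordinates, so $\|w-w'\|^2\le32$. For $w_t=(1-t)w+tw'$ with $t\in[0,1]$,
$$\gamma_{\tau^2}(y-w_t)=e^{t(1-t)\|w-w'\|^2/(2\tau^2)}\,\gamma_{\tau^2}(y-w)^{1-t}\,\gamma_{\tau^2}(y-w')^t.$$
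This is at most $e^{4/\tau^2}\big(\gamma_{\tau^2}(y-w)+\gamma_{\tau^2}(y-w')\big)$. Integrating the derivative of $g$ along the segment and applying Cauchy–Schwarz gives
$$(g(w)-g(w'))^2\le32e^{4/\tau^2}\,\mathbb E_\xi\big[\|\nabla_Jf(w+\tau\xi)\|^2+\|\nabla_Jf(w'+\tau\xi)\|^2\big].$$

At any state, a given coordinate of the word is changed by at most $5$ moves: at most three of the masks and two of a register. Summing over edges yields
$$\mathcal E(g(w))\le160e^{4/\tau^2}\,\mathbb E\|\nabla f(w+\tau\xi)\|^2.$$
Substituting this into (8) completes the proof. ∎

## C Recovering the Label

We prove Proposition 16 by the cluster-counting method of [DKLP02, KP13, Got14], with weights that vary from link to link. We identify binary vectors with their supports.

*Checks and faults.* For a link $u$ and an index $1\le j\le m$, define the *check*
$$(Hw)_{u,j}=(x_{u-1/2}+x_{u+1/2}+Ay_u)_j.$$
The map $H$ is linear. For the true word the masks cancel, so $Hw$ is the set of walls. Each check involves $5$ bits, and each bit lies in at most $6$ checks. Call two bits adjacent if they share a check. The resulting graph has degree at most $24$.

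Give each bit the weight $q=\beta$, and each check on link $u$ the weight $q=q_u$. For a set $T$ of bits and checks, let $q(T)$ be the product of their weights. Let $\mathcal F$ be the random set of flipped bits and true walls. Registers are independent and have at most one wall each, so (5) gives
$$\mathbb P(T\subseteq\mathcal F)\le q(T)\qquad\text{for every }T.\tag{9}$$

*The decoder.* Given the received word $\widetilde w$, choose $\widehat w\in\mathbb F_2^{d_0}$ to minimize
$$\operatorname{cost}(w')=-\log q(w'+\widetilde w)-\log q(Hw').$$
Output the class in $Q$ of layer $0$ of $\widehat w$.

For a set $B$ of bits, let $B_i\in\mathbb F_2^m$ be its part in $x_i$. Call $B$ *harmful* if it is connected and $[B_0]\ne0$. If the decoder errs, then by linearity some connected component $B$ of $\widehat w+w$ is harmful. No check meets two components, so
$$\operatorname{cost}(w+B)-\operatorname{cost}(w)=\operatorname{cost}(\widehat w)-\operatorname{cost}(\widehat w+B)\le0.\tag{10}$$

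*One harmful set.* Fix a harmful set $B$ with $b$ bits. Let $\bar B$ be the union of $B$ and the set of checks $HB$, so that $|\bar B|\le7b$. The inequality $\operatorname{cost}(w+B)\le\operatorname{cost}(w)$ says that $q(\bar B\cap\mathcal F)\le q(\bar B\setminus\mathcal F)$, and hence that $q(\bar B\cap\mathcal F)\le q(\bar B)^{1/2}$. Summing (9) over the possible values of $\bar B\cap\mathcal F$ gives
$$\mathbb P\big(\operatorname{cost}(w+B)\le\operatorname{cost}(w)\big)\le2^{7b}q(\bar B)^{1/2}.\tag{11}$$

Let $a\in\{0,\dots,h\}$ be the largest integer such that $HB$ vanishes on all links between layers $0$ and $a$. If $HB$ vanishes on link $u$, then $B_{u-1/2}+B_{u+1/2}\in\operatorname{Im}A$. Thus $[B_i]=[B_0]\ne0$ for $0\le i\le a$, and $B$ meets each of these layers. If $a<h$, then $HB$ contains a check on link $a+\frac12$, of weight $2^{a-h}$. If $a=h$, then $2^{a-h}=1$.

Define $a'$ in the same way for the negative layers. Then $b\ge a+a'+1$. Since all weights are at most $1$,
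$$q(\bar B)\le\beta^b\,2^{a-h}\,2^{a'-h}\le4^{-h}(2\beta)^b.\tag{12}$$

*Summing over harmful sets.* A harmful set contains one of the $m$ bits of layer $0$. At most $24^{2b}$ connected sets of size $b$ contain a given bit, as one sees by walking around a spanning tree. By (10), (11) and (12), the probability of error is at most
$$m2^{-h}\sum_{b\ge1}\big(24^2\cdot2^7\sqrt{2\beta}\big)^b.$$
Since $m2^{-h}\le1$, this is at most $1/100$ for a small universal $\beta$. ∎

## D Optimality of the Exponent

*Proof of Proposition 12.* By scaling, take $K=3$ and $\sigma^2=3\kappa$. Let
$$m=\lfloor\sqrt d\rfloor,\qquad k=\Big\lfloor\frac{\log d}{4\log(9+27\kappa)}\Big\rfloor.$$
For large $d$, we have $3\le k\le\log d$ and $k\ge c\log d/\log\kappa$.

Let $\mathcal G$ be the set of functions $g:\mathbb R^m\to[-\frac12,\frac12]$ with Gaussian mean zero. Let $p^g$ consist of $m$ independent blocks with density $(1+g)\gamma_1$, padded with standard Gaussians. By Lemma 20, $p^g\in\mathcal P_d(3)$. Also $KL(p^g,p^{g'})\le m\log3$.

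The Hermite space $\mathcal H$ of degree $k$ on $\mathbb R^m$ has dimension $D\ge(m/k)^k$. For $P\in\mathcal H$, Gaussian hypercontractivity gives $\|P\|_4\le3^{k/2}\|P\|_2$. By Hölder's inequality, $\|P\|_1\ge3^{-k}\|P\|_2$. The function $g=\frac14(\operatorname{sign}P-\mathbb E\operatorname{sign}P)$ lies in $\mathcal G$ and satisfies $\langle g,P\rangle\ge3^{-k}\|P\|_2/4$.

The projection of $\mathcal G$ onto $\mathcal H$ is compact and convex, so it contains the ball of radius $3^{-k}/4$. Hence there are $2^D$ functions in $\mathcal G$ whose projections are at pairwise distance at least $3^{-k}/8$.

After smoothing, each block has a density with respect to $\gamma_{1+\sigma^2}$ that takes values in $[1/2,3/2]$. By Mehler's formula, any two of our $2^D$ relative densities have squared $L^2(\gamma_{1+\sigma^2})$ distance at least
$$\tfrac1{64}\big(9(1+\sigma^2)\big)^{-k}\ge\tfrac1{64}\,d^{-1/4}.$$
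The Hellinger affinity of the two smoothed blocks is thus at most $1-cd^{-1/4}$. Affinity is multiplicative over the $m$ blocks, so $\mathrm{TV}(p^g_{\sigma^2},p^{g'}_{\sigma^2})\ge1/2$ for large $d$. Fano's inequality now gives $n^*\ge cD/m\ge d^{k/4}$. ∎

## E Auxiliary Lemmata

**Lemma 20** ([BGL14, Chapter 4]). *Let $p\in\mathcal P_d(K)$.*

1. *The Poincaré inequality holds for every smooth $f$ with $f,\nabla f\in L^2(p)$.*
2. *For $j\ge1$, we have $(\mathbb E\|X-\mathbb EX\|^j)^{1/j}\le\sqrt{Kd}+Cj\sqrt K$.*
3. *The law $p_{\sigma^2}$ belongs to $\mathcal P_d(K+\sigma^2)$. A product of laws with Poincaré constant at most $K$ has Poincaré constant at most $K$.*
4. *If $dq/dp$ takes values in $[a,b]$ with $a>0$, then $q\in\mathcal P_d(Kb/a)$.*

**Lemma 21** (Fano; Gilbert–Varshamov; see [Tsy09, Chapter 2]). *Suppose that $M$ laws have pairwise relative entropy at most $b$, and that one of them is chosen uniformly. Any randomized rule identifies it from $n$ i.i.d. samples with probability at most $(nb+\log2)/\log M$.*

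*The cube $\{0,1\}^l$ contains at least $e^{l/8}$ points at pairwise Hamming distance at least $l/4$.*

**Lemma 22** ([Gal63, Chapter 2]). *There is $\alpha\in(0,1)$ such that, for every sufficiently large multiple $m$ of $6$, some $(m/2)\times m$ binary matrix with three ones in each column and six in each row has no nonzero kernel vector over $\mathbb F_2$ of weight less than $\alpha m$.*
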